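# MERGING AND THE COMPARISON OF FILTRATIONS

Claude

*Autonomous unpublished manuscript*

A class of measures on a standard Borel space is *learnable* along a filtration if one forecast almost weakly merges to all its members. We ask when every class learnable along one filtration is learnable along a second, the forecast being allowed to change. If the second filtration has boundedly many outcomes per date, this holds exactly when it holds for classes of Dirac measures, and exactly when an explicit counting index vanishes. For arbitrary filtrations the index is the exact worst-case exponential loss in likelihood. Behind these results is the fact that, with boundedly many outcomes, almost weak merging is absolute continuity with respect to a random set. We also solve the comparison problem for weak merging, for filtrations that separate points. Two such filtrations have the same weakly learnable classes if and only if, on each of countably many Borel pieces, they split the states in the same order.

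**1. Introduction.** A state is drawn from an unknown measure $\mu$ and is disclosed to an agent through a sequence of finer and finer partitions. She knows only that $\mu$ belongs to a class $\mathscr M$. At each date she forecasts the next disclosure, and she hopes that her forecasts will approach those of someone who knows $\mu$.

Blackwell and Dubins (1962) showed that a prior which dominates $\mu$ eventually forecasts the whole future correctly. Domination makes no reference to the partitions, but it is unattainable even for the class of i.i.d. coins. Kalai and Lehrer (1994) therefore introduced weak merging, which concerns only the near future. Lehrer and Smorodinsky (1996) introduced almost weak merging (AWM), which also excuses a set of dates of density zero. They proved that a subexponential decay of the likelihood ratio suffices for AWM.

Lehrer and Smorodinsky stress that both weaker notions are tied to one filtration. A learning theorem proved for one flow of information might fail when the same facts arrive late, in another order, in another code, or only in part. Kalai and Lehrer (1994) treated the extreme case: weak merging along every filtration leads back to absolute continuity. The later theory of learnable classes, such as Ryabko (2010) and Noguchi (2015), keeps the filtration fixed.

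We compare filtrations in the spirit of Blackwell (1953). When can everything that is learnable along $\mathscr P$ also be learned along $\mathscr Q$?

For AWM, when $\mathscr Q$ has boundedly many outcomes per date, Theorem 2 reduces the question to deterministic sequences and answers it by a counting condition. Roughly, almost everything that $\mathscr Q$ tells by date $n$ must be told by $\mathscr P$ within a constant multiple of $n$ dates. The order of disclosure is immaterial. Theorem 3 determines, for arbitrary filtrations, how much likelihood is lost when the condition fails. Both rest on the idea of Theorem 1, which describes AWM through null sets, as Blackwell and Dubins described merging.

For weak merging the answer is the opposite. Theorem 4, which covers all filtrations that separate points, shows that idle dates are harmless and that the order of disclosure can hardly be changed at all. For instance, a rearrangement of the coordinates of a finite-valued process preserves weak learnability of every class only if it moves finitely many coordinates. Every rearrangement that moves coordinates by a bounded factor preserves learnability in the sense of AWM.

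One case is left open. When $\mathscr Q$ has unboundedly many outcomes, our condition for AWM is sufficient but not necessary, and the reduction to Dirac measures fails (Example 3).

Several ingredients have precedents. For Dirac measures our likelihood exponents are packing dimensions, whose connection with prediction is known (Athreya, Hitchcock, Lutz and Mayordomo 2007). So is the invariance of such dimensions under a change of base (see Hitchcock and Mayordomo 2013). For the fair coin, Theorem 1(a) is close to the coupling of Marton (1986) and to a theorem of Greenberg, Miller, Shen and Westrick (2018). Testing a set by whether a random set hits it is a device of Hawkes (1981), among others. Our counterexamples use the usual extraction of a Cantor set, as in Feng (1993) and Joyce and Preiss (1995).

The definitions, the results on AWM and the examples appear in §2, and their proofs in §3. Weak merging is treated in §4.

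**2. Definitions and main results.** Throughout, $\Omega$ is a standard Borel space. Measures are Borel probability measures unless stated otherwise.

DEFINITION 1. A *filtration* $\mathscr P$ is a sequence $\mathscr P_0=\{\Omega\},\mathscr P_1,\dots$ of finite or countable partitions into nonempty Borel sets, each refining the previous one. The atom of $\mathscr P_n$ containing $\omega$ is $P_n(\omega)$. An atom carries its date, and its *successors* are the atoms of the next date that it contains. The filtration is *bounded* if the number of successors of an atom is at most some constant $b$. It is *exhaustive* if it separates points.

A filtration is exhaustive exactly when it generates the Borel $\sigma$-field. We do not assume this before §4, so that partial monitoring is covered.

DEFINITION 2. A *forecast* $p$ along $\mathscr P$ assigns to each atom $P$ a distribution $p(\cdot|P)$ on its successors. Its *error* under $\mu$ is the total variation distance
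$$e_n(\omega)=\|p(\cdot|P_n(\omega))-\mu(\cdot|P_n(\omega))\|,$$
that is, the largest discrepancy over sets of successors. The forecast *weakly merges* to $\mu$ if $e_n\to0$ $\mu$-a.s. It *almost weakly merges* to $\mu$ if $\frac1n\sum_{t<n}e_t\to0$ $\mu$-a.s.

A class of measures is *learnable* if one forecast almost weakly merges to all its members. It is *weakly learnable* if one forecast weakly merges to all of them.

REMARK 1. Every prior induces a forecast, defined arbitrarily at null atoms. Conversely, suppose that the filtration is exhaustive and that every decreasing sequence of atoms has a common point, as in a sequence space. Then every forecast is induced by a prior, after a vanishing perturbation that makes it strictly positive. Forecasting one date ahead is equivalent to forecasting any fixed number of dates ahead (Lehrer and Smorodinsky 1996, Remark 1).

DEFINITION 3. Let $0\le h<\infty$. A measure $\rho$ is *$h$-compatible* with $\mu$ along $\mathscr P$ if
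$$\liminf_n\left(\frac{\rho(P_n(\omega))}{\mu(P_n(\omega))}\right)^{1/n}\ge e^{-h}\qquad\mu\text{-a.s.}$$

REMARK 2. By Theorem 1 of Lehrer and Smorodinsky (1996), a measure that is $0$-compatible with $\mu$ almost weakly merges to $\mu$. More generally, $h$-compatibility gives $\limsup\frac1n\sum_{t<n}e_t^2\le h$ a.s., by a standard argument. Two distributions at distance $x$ have Hellinger affinity at most $\exp(-x^2/2)$. Hence $\sqrt{\rho(P_n)/\mu(P_n)}\,\exp(\frac12\sum_{t<n}e_t^2)$ is a nonnegative $\mu$-supermartingale, and is a.s. bounded.

DEFINITION 4. A *guessing rule* $s$ assigns to each atom one of its successors. Its number of mistakes before date $n$ is
$$m_n(s,\omega)=\#\{t<n:\ s(P_t(\omega))\ne P_{t+1}(\omega)\}.$$
Put
$$Z(s)=\{\omega: m_n(s,\omega)/n\to0\},\qquad Z_\delta(s)=\{\omega: m_n(s,\omega)\le\delta n\text{ for all }n\}.$$
A set is *predictable* if it is contained in some $Z(s)$.

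A set $E$ is predictable if and only if the Dirac measures at its points form a learnable class. Indeed, a guessing rule is itself a forecast. Conversely, given a forecast, guess the successor of probability above $1/2$ whenever there is one. Each mistake then entails an error of at least $1/2$.

The guessing rules form a countable product of countable sets, so we may speak of a random rule $\mathbf s$. We write
$$\mu\ll Z(\mathbf s)$$
if $\mu(E)=0$ for every Borel set $E$ that is almost surely disjoint from $Z(\mathbf s)$. For a forecast $p$, let $\mathbf s_p$ be the random rule whose guesses are drawn from $p(\cdot|P)$, independently over all atoms $P$.

THEOREM 1. *Let $\mathscr P$ be bounded.*

(a) *A forecast $p$ almost weakly merges to $\mu$ if and only if $\mu\ll Z(\mathbf s_p)$.*

(b) *The following are equivalent for a class $\mathscr M$:*

- *it is learnable;*
- *some random rule $\mathbf s$ satisfies $\mu\ll Z(\mathbf s)$ for all $\mu\in\mathscr M$;*
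- *some measure is $0$-compatible with all $\mu\in\mathscr M$.*

Suppose that $\mathscr P$ is exhaustive and $p$ comes from a prior $\tilde\mu$. The state on which $\mathbf s_p$ makes no mistake at all then has law $\tilde\mu$. Thus, with "no mistakes" in place of "mistakes of density zero," the condition in (a) becomes $\mu\ll\tilde\mu$.

We now turn to two filtrations, $\mathscr P$ and $\mathscr Q$. Let $N_n(F)$ denote the number of atoms of $\mathscr Q_n$ that meet $F$.

DEFINITION 5. A set $F$ is *$h$-tame* if there are $\delta>0$ and $n_0\ge1$ such that
$$N_n(F\cap Z_\delta(s))\le e^{hn}$$
for all $n\ge n_0$ and all guessing rules $s$ along $\mathscr P$. The *excess* $d(\mathscr Q|\mathscr P)\in[0,\infty]$ is the infimum of those $h>0$ for which $\Omega$ is a countable union of $h$-tame Borel sets.

Our main result on AWM is the following.

THEOREM 2. *Let $\mathscr P$ be any filtration and let $\mathscr Q$ be bounded. The following are equivalent:*

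(i) *Every class learnable along $\mathscr P$ is learnable along $\mathscr Q$.*

(ii) *Every set predictable along $\mathscr P$ is predictable along $\mathscr Q$.*

(iii) $d(\mathscr Q|\mathscr P)=0$.

The next theorem identifies the excess as the exact price of passing from $\mathscr P$ to $\mathscr Q$.

THEOREM 3. *For any two filtrations and any $0\le h<\infty$, the following are equivalent:*

(i) *For every class learnable along $\mathscr P$, some measure is $h$-compatible along $\mathscr Q$ with all its members.*

(ii) *Statement* (i) *holds for classes of Dirac measures.*

(iii) $d(\mathscr Q|\mathscr P)\le h$.

When both filtrations are bounded, the excess can be computed without guessing rules.

LEMMA 1. *Let $\mathscr P$ and $\mathscr Q$ be bounded. Then $d(\mathscr Q|\mathscr P)$ is the infimum of those $h>0$ for which $\Omega$ is a countable union of Borel sets $F$, each having an integer $c\ge1$ such that*
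$$N_n(F\cap P)\le e^{hn}\quad\text{for all large }n\text{ and all }P\in\mathscr P_{cn}.\tag{1}$$

COROLLARY 1. *Let $\Omega=A^{\mathbb N}$ with $2\le|A|<\infty$. Let $\mathscr P$ disclose $\omega_1,\omega_2,\dots$ and let $\mathscr Q$ disclose $\omega_{\sigma(1)},\omega_{\sigma(2)},\dots$, where $\sigma$ is injective. Then*
$$d(\mathscr Q|\mathscr P)=\log|A|\cdot\lim_{c\to\infty}\limsup_{n\to\infty}\frac{\#\{i\le n:\sigma(i)>cn\}}{n}.$$
*Learnability of every class passes from $\mathscr P$ to $\mathscr Q$ exactly when this number is zero.*

EXAMPLE 1. If both filtrations are bounded and each $\mathscr Q_n$ is coarser than $\mathscr P_n$, the excess is zero. Learnability thus survives any such loss of information.

It also survives sparse falsification. Let $A$ be finite and let $\Omega$ consist of the pairs $(x,y)\in A^{\mathbb N}\times A^{\mathbb N}$ that differ on a set of density zero. Let $\mathscr P$ disclose $x$ and let $\mathscr Q$ disclose $y$. Given $h>0$, take $\delta$ small, and let $F_r$ consist of the pairs with at most $\delta n$ differences in the first $n$ places for all $n\ge r$. These sets cover $\Omega$ and satisfy (1) with $c=1$. So if the possible laws of $x$ form a learnable class, so do all the resulting laws of $y$. This holds even if the falsifier sees the entire future.

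EXAMPLE 2. On $[0,1)$, let $\mathscr P$ disclose binary digits and $\mathscr Q$ decimal digits. An atom of either filtration at date $4n$ meets at most two atoms of the other at date $n$. Hence the two have the same learnable classes. The stationary ergodic binary processes are known to form a learnable class (see Morvai and Weiss 2005). It follows that one prior learns to forecast the decimal digits of every random number whose binary digits are stationary and ergodic.

EXAMPLE 3. Boundedness of $\mathscr Q$ cannot be dropped from Theorem 2. Let a state consist of binary words $y_k,z_k$ of length $k$, for $k=1,2,\dots$. In round $k$, the filtration $\mathscr P$ discloses $y_k$ letter by letter and then $z_k$ at once. The filtration $\mathscr Q$ discloses $z_k$ at once and then $y_k$ letter by letter. Guesses of the letters made along $\mathscr P$ can be copied along $\mathscr Q$, and the other dates have density zero. So (ii) holds.

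For a sequence of words $\theta=(\theta_k)$, let $\mu_\theta$ make the $y_k$ independent and uniform, with $z_k=y_k+\theta_k$ coordinatewise modulo $2$. Along $\mathscr P$, the uniform forecast almost weakly merges to every $\mu_\theta$. Along $\mathscr Q$, each $\mu_\theta$ foretells the letters of $y_k$ with certainty. If $\theta$ is drawn uniformly, these letters are fair coins independent of the observed past. The average error of any forecast then tends to $1/2$, for almost every $\theta$. So (i) fails.

For unbounded $\mathscr Q$, (iii) still implies (i), but not conversely. Take for both $\mathscr P$ and $\mathscr Q$ the coordinate filtration of $\mathbb N^{\mathbb N}$. The sequences equal to $1$ off the squares form a predictable set, and any measure decays superexponentially along one of them. By Theorem 3 the excess is infinite.

**3. Proofs.** We start with a count. In a filtration bounded by $b$, a guessing rule makes at most $k$ mistakes on at most
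$$B(n,k)=\sum_{j\le k}\binom nj b^j$$
atoms of date $n$. For every $\varepsilon>0$ and all sufficiently small $\delta>0$,
$$B(n,\delta n)\le e^{\varepsilon n}\quad\text{for all }n.\tag{2}$$

LEMMA 2. *Along any filtration, if $p$ almost weakly merges to $\mu$, then $\mu\ll Z(\mathbf s_p)$.*

PROOF. Independently at each atom $P$, draw a pair of successors $(\mathbf s(P),\mathbf r(P))$ with marginals $p(\cdot|P)$ and $\mu(\cdot|P)$. Couple them so that they differ with probability equal to the distance between the marginals. Then $\mathbf s$ has the law of $\mathbf s_p$.

Following $\mathbf r$ from date $0$ gives a sequence of atoms with the same law as $(P_n(\omega))$ under $\mu$. Given the pairs met before date $n$, the probability that $\mathbf s$ is wrong at date $n$ is $e_n$. By the strong law for bounded martingale differences, the mistakes have density zero a.s.

Finally, draw $\omega$ from the conditional law of $\mu$ given this sequence of atoms. Then $\omega$ has law $\mu$ and belongs to $Z(\mathbf s)$ a.s. A Borel set that a.s. misses $Z(\mathbf s)$ is therefore $\mu$-null. □

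LEMMA 3. *Let $\mathbf s$ be a random rule along $\mathscr P$. Let $s\mapsto\rho_s$ be a universally measurable family of nonnegative measures of mass at most $1$, such that*
$$\liminf_n\rho_s(Q_n(\omega))^{1/n}\ge e^{-h}\quad\text{for all }s\text{ and all }\omega\in Z(s).\tag{3}$$
*Then any probability measure $\rho\ge E\rho_{\mathbf s}$ is $h$-compatible along $\mathscr Q$ with every $\mu\ll Z(\mathbf s)$.*

PROOF. Fix $\mu$ and $h<h'<h''$. Let $E_n$ be the union of the atoms $Q\in\mathscr Q_n$ with $\rho(Q)<e^{-h''n}\mu(Q)$. Then $E\rho_{\mathbf s}(E_n)\le e^{-h''n}$. By Markov's inequality and the Borel–Cantelli lemma, a.s. $\rho_{\mathbf s}(E_n)\le e^{-h'n}$ for all large $n$.

By (3), no point of $Z(\mathbf s)$ then lies in infinitely many $E_n$. Hence $\mu(\limsup E_n)=0$. Let $h''$ decrease to $h$ along a sequence. □

PROOF OF THEOREM 1. (a) One direction is Lemma 2. For the other, let $S(P)$ be the set of successors of $P$ to which $\mu(\cdot|P)$ gives more weight than $p(\cdot|P)$ does. Take it empty if $\mu(P)=0$. Put
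$$f_n=\sum_{t<n}\Big[\mathbf 1\{P_{t+1}\in S(P_t)\}-p\big(S(P_t)\,|\,P_t\big)\Big].$$
Under $\mu$ the term of date $t$ has conditional mean $e_t$. So if AWM fails, the Borel set $E=\{\limsup f_n/n>0\}$ has positive $\mu$-measure. We show that $Z(\mathbf s_p)$ a.s. misses $E$.

Fix $\varepsilon>0$, and use (2) to choose $\delta\le\varepsilon$ with $B(n,\delta n)\le e^{\varepsilon^2n}$. Number the successors of each atom. A *plan* lists at most $\delta n$ dates before $n$, with a number in $\{1,\dots,b\}$ for each. It determines a random path. At a listed date the path takes the successor with that number, or the first successor if there is no such one. At other dates it follows $\mathbf s_p$.

Along this path the terms of $f_n$ at unlisted dates are martingale differences, each confined to an interval of length $1$. By the Azuma–Hoeffding inequality, $f_n>2\varepsilon n$ with probability at most $e^{-2\varepsilon^2n}$.

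There are $B(n,\delta n)$ plans. Hence a.s., for all large $n$, we have $f_n\le2\varepsilon n$ on every atom of date $n$ reached with at most $\delta n$ mistakes. Thus $\limsup f_n/n\le2\varepsilon$ throughout $Z(\mathbf s_p)$. Let $\varepsilon\to0$ along a sequence.

(b) The first condition implies the second by Lemma 2, and the third implies the first by Remark 2. To pass from the second to the third, fix a point in each atom. Given $s$, and an atom of date $n\ge1$ on which $s$ has made $k$ mistakes, place the mass
$$\frac1{(n+1)^3B(n,k)}\tag{4}$$
at the point of that atom. Let $\rho_s$ be the sum of these masses. Its total is at most $\sum_{n\ge1}(n+1)^{-2}<1$. By (2), it satisfies (3) with $h=0$ and $\mathscr Q=\mathscr P$. Apply Lemma 3. □

The next lemma and the construction after it are used twice. Give $\Omega$ a complete separable metric that generates its Borel sets and makes all atoms of $\mathscr P$ and $\mathscr Q$ open and closed (Kechris 1995, §13).

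LEMMA 4. *Let some Borel sets be called good, and suppose that countably many good sets cannot cover $\Omega$. Then there is a nonempty closed set $K$ with no good nonempty relatively open subset.*

PROOF. Let $O$ be the union of all open sets that can be covered by countably many good sets. By the Lindelöf property, $O$ can be so covered. Thus $K=\Omega\setminus O$ is nonempty. If $U$ is open and $U\cap K$ is good, then $U$ can be so covered as well. Hence $U\subseteq O$ and $U\cap K$ is empty. □

A *tree of cells* in $K$ is built as follows. Generation $1$ consists of the single cell $K$, and $t_1=0$. Suppose that generation $k$, a finite family of nonempty relatively open subsets of $K$, is given.

1. Choose a nonempty finite set $G_V\subseteq V$ in each of its cells $V$.
2. Choose a date $t_{k+1}>t_k$, as large as desired.
3. For each $x\in G_V$, choose a relatively open neighborhood $V_x\subseteq P_{t_{k+1}}(x)\cap Q_{t_{k+1}}(x)$ of $x$, with diameter at most $1/k$ and closure inside $V$.

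The sets $V_x$ form generation $k+1$. By completeness, the cells of each infinite branch have exactly one common point, its *limit*. If the branch passes from $V$ to $V_x$, its limit lies in the same atoms as $x$ up to date $t_{k+1}$, in both filtrations.

PROOF OF THEOREM 3. Clearly (i) implies (ii).

*(iii) implies (i).* For each $j\ge1$, cover $\Omega$ by $(h+1/j)$-tame Borel sets $F_{ji}$, $i\ge1$, with constants $\delta_{ji}$ and $n_{ji}$. For a rule $s$ and an atom $P$ of $\mathscr P$, let $s^P$ be the rule that points toward $P$ at the predecessors of $P$ and agrees with $s$ elsewhere. If $\omega\in Z(s)$ and $\delta>0$, then
$$\omega\in Z_\delta\big(s^{P_t(\omega)}\big)\quad\text{for all large }t.\tag{5}$$

Choose positive weights $w_{jiP}$ with sum $1$, and fix a point in each atom of $\mathscr Q$. For each triple $(j,i,P)$, each $n\ge n_{ji}$, and each $Q\in\mathscr Q_n$ that meets $F_{ji}\cap Z_{\delta_{ji}}(s^P)$, place the mass
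$$w_{jiP}\,(n+1)^{-2}e^{-(h+1/j)n}$$
at the point of $Q$. Let $\rho_s$ be the sum. By tameness its total mass is at most $1$.

The set of rules $s$ for which a given mass is placed is the projection of a Borel set. It is therefore universally measurable (Kechris 1995, Theorem 21.10). For every $j$, each $\omega\in Z(s)$ belongs to one of the sets $F_{ji}\cap Z_{\delta_{ji}}(s^P)$, by (5). This gives (3).

Now let $p$ almost weakly merge along $\mathscr P$ to all members of a class. Lemmas 2 and 3, with $\mathbf s=\mathbf s_p$, provide the required measure.

*(ii) implies (iii).* Suppose that $h<h'<d(\mathscr Q|\mathscr P)$. Apply Lemma 4 to the $h'$-tame Borel sets, and build a tree of cells in the resulting $K$. Let $L_k$ be the number of cells of generation $k$.

No cell $V$ of that generation is $h'$-tame. We can therefore choose a rule $s_V$, a date $n_V\ge k$, and a finite set
$$G_V\subseteq V\cap Z_{1/(kL_k)}(s_V)$$
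of more than $e^{h'n_V}$ points lying in distinct atoms of $\mathscr Q_{n_V}$. Take $t_{k+1}$ larger than $2t_k$, than $(k+1)L_{k+1}$, and than all these $n_V$. Let $E$ be the set of limits of branches.

We claim that $E$ is predictable along $\mathscr P$. At dates in $[t_k,t_{k+1})$, let $s$ follow whichever of the $L_k$ rules $s_V$ has made the fewest mistakes so far. Take $\omega\in E$, $k\ge2$ and $t_k\le n\le t_{k+1}$. One of these rules makes at most $n/(kL_k)$ mistakes on $\omega$ before date $n$. So each rule errs at most $n/(kL_k)+1$ times while it is being followed in $[t_k,n)$. Thus $s$ makes at most $n/k+L_k\le2n/k$ mistakes in this interval, and
$$m_n(s,\omega)\le t_2+\sum_{2\le j<k}\frac{2t_{j+1}}{j}+\frac{2n}{k}.$$
Since $t_{j+1}\le2^{j+1-k}n$, the right side is $o(n)$. This proves the claim.

Let $\rho$ be any measure. Each $G_V$ contains a point $x$ with $\rho(Q_{n_V}(x))<e^{-h'n_V}$. Follow such points through the tree. The limit $\omega\in E$ satisfies $\rho(Q_n(\omega))<e^{-h'n}$ infinitely often. So $\rho$ is not $h$-compatible with the Dirac measure at $\omega$, and (ii) fails. □

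PROOF OF THEOREM 2. Applying (i) to Dirac measures gives (ii). If (ii) holds, every set predictable along $\mathscr P$ is contained in $Z(s)$ for a rule $s$ along $\mathscr Q$. The masses (4), formed along $\mathscr Q$ and completed to a probability measure, then verify Theorem 3(ii) with $h=0$. This gives (iii). Finally, (iii) implies (i) by Theorem 3 and Remark 2. □

PROOF OF LEMMA 1. Let $b\ge2$ bound both filtrations, and suppose that $F$ satisfies (1). The set $Z_\delta(s)$ meets at most $B(cn,\delta cn)$ atoms of $\mathscr P_{cn}$. By (2), $F$ is $(h+\varepsilon)$-tame for every $\varepsilon>0$.

Conversely, let $F$ be $h$-tame with constants $\delta$ and $n_0$, and take an integer $c\ge(\log_2b)/\delta$. Let $n\ge n_0$ and $P\in\mathscr P_{cn}$. Form a set $G$ by choosing one point of $F\cap P$ in each atom of $\mathscr Q_n$ that meets $F\cap P$. Then $|G|\le b^n$.

Let $s$ always guess a successor containing the most points of $G$. On a point of $G$, it makes no mistake before date $cn$. Each later mistake at least halves the number of points of $G$ in the current atom, so there are at most $n\log_2b\le\delta cn$ mistakes. Hence $G\subseteq F\cap Z_\delta(s)$, and $N_n(F\cap P)=|G|\le e^{hn}$. □

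PROOF OF COROLLARY 1. Every $P\in\mathscr P_{cn}$ satisfies
$$N_n(P)=|A|^{\#\{i\le n:\ \sigma(i)>cn\}}.$$
Taking $F=\Omega$ in Lemma 1 gives the upper bound. Condition (1) passes to the closure of $F$ in the product topology. By Baire's theorem, in any countable cover one of the closures contains a cylinder, and hence an atom of $\mathscr P_{cn}$ for every large $n$. This gives the lower bound. The last assertion follows from Theorem 2. □

**4. A characterization for weak merging.** In this section both filtrations are exhaustive, and neither need be bounded. Theorem 2 has no direct analogue for weak merging, as the following example shows.

EXAMPLE 4. For $\theta\in\{0,1\}^{\mathbb N}$, let $\mu_\theta$ make the pairs of bits $(\omega_{2k-1},\omega_{2k})$ independent. The first bit of pair $k$ is fair. The second is $1$ with probability $1/k$ if the first equals $\theta_k$, and is $0$ otherwise. In the natural order, the forecast "fair, then $0$" weakly merges to every $\mu_\theta$.

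Now disclose each pair in reverse. After seeing $\omega_{2k}=1$, the measure $\mu_\theta$ is certain that the other bit is $\theta_k$. If $\theta$ is drawn uniformly, any forecast has an error of at least $1/2$ in pair $k$ with conditional probability at least $1/(4k)$. Such errors occur infinitely often, so the class is no longer weakly learnable. Yet the two orders have the same learnable classes, by Corollary 1.

In the other direction, slow the natural filtration to $\mathscr P_{\lfloor\sqrt n\rfloor}$, in the manner of Example 4 of Lehrer and Smorodinsky (1996). The weakly learnable classes do not change, but every class becomes learnable.

Two finite configurations turn out to be the only obstacles.

DEFINITION 6. Three distinct points $x,y,z$ form a *reversal* if some atom of $\mathscr Q$ contains $y$ and $z$ but not $x$, while no atom of $\mathscr P$ does.

Points $x_0,\dots,x_m$ form a *cascade of length $m$* if they lie in distinct successors of one atom of $\mathscr Q$ and, for each $i$, some atom of $\mathscr P$ contains $x_i,\dots,x_m$ and none of the earlier points.

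A set is *aligned* if it contains no reversal and its cascades have bounded length.

In a cascade, $\mathscr Q$ does in one step what $\mathscr P$ does in $m$ steps. If $\mathscr Q$ is bounded, the condition on cascades holds automatically.

We first show how to combine countably many forecasts. The lemma is a pathwise form, for general filtrations, of the closure under countable unions that follows from Noguchi's (2015) characterization.

LEMMA 5. *Given forecasts $q_1,q_2,\dots$ along $\mathscr Q$, there is a forecast $q$ with the following property. For every $\mu$, the error of $q$ tends to $0$ $\mu$-a.s. on the event that the error of some $q_k$ does.*

PROOF. Fix an integer $r\ge1$. For $i<j$, and at each atom, let $S_{ij}$ be the set of successors where $q_i>q_j$, and let $S_{ji}$ be its complement. Call a date *disputed* by $i$ and $j$ if $\|q_i-q_j\|>1/r$ at the current atom. Let $L_{ij}(n)$ be the sum, over the disputed dates $t<n$, of
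$$\tfrac12\big(q_i(S_{ij})+q_j(S_{ij})\big)-\mathbf 1\{Q_{t+1}\in S_{ij}\}.$$
Then $L_{ji}=-L_{ij}$. *Reject* $i$ at date $n$ if, for some $j$, that date is disputed by $i$ and $j$ and $L_{ij}(n)>j$. Let $q^{(r)}$ follow the first forecast that is not rejected, or $q_1$ if all are rejected.

Fix $\mu$. Let $R_{kj}(n)$ count the dates before $n$ disputed by $k$ and $j$. Let $M_{kj}(n)$ be the sum over these dates of $\mu(S_{kj}|Q_t)-\mathbf 1\{Q_{t+1}\in S_{kj}\}$. By Hoeffding's lemma,
$$\exp\Big(\frac2r\Big(M_{kj}-\frac{R_{kj}}{4r}\Big)\Big)$$
is a supermartingale. So $M_{kj}-R_{kj}/(4r)$ ever exceeds $j/2$ with probability at most $e^{-j/r}$. Almost surely, for each $k$, this happens for only finitely many $j$. Also, a.s., $M_{kj}=o(R_{kj})$ whenever $R_{kj}\to\infty$.

Take a path with these properties on which the error of $q_k$ tends to $0$. Say that this error is at most $1/(4r)$ from date $T$ on. Each term of $L_{kj}-M_{kj}$ is at most the error of $q_k$ minus $1/(2r)$. Hence
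$$L_{kj}\le T+M_{kj}-\frac{R_{kj}}{4r}.$$
For all but finitely many $j$, this gives $L_{kj}\le j$ at every date. For every $j$ with infinitely many disputed dates, it gives $L_{kj}\to-\infty$.

Thus $k$ is eventually never rejected, and each $i<k$ is rejected at all late dates disputed by $i$ and $k$. The upper limit of the error of $q^{(r)}$ is therefore at most $1/r$.

At date $n$, let $q=q^{(r)}$ for the largest $r\le n+1$ such that $\|q^{(r)}-q^{(r')}\|\le3/r'$ for all $r'\le r$. On almost every path of the event in question, each fixed $r$ eventually qualifies. So the upper limit of the error of $q$ is at most $4/r$ for every $r$. □

We call $Q\cap F$ the *trace* of the atom $Q$ on $F$. An atom *splits* $F$ if at least two of its successors meet $F$.

LEMMA 6. *Suppose that $F$ contains no reversal and that $Q\cap F$ has at least two points, where $Q$ is an atom of $\mathscr Q$. Then $Q\cap F=P\cap F$, where $P$ is the last atom of $\mathscr P$ containing $Q\cap F$.*

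PROOF. The atom $P$ exists because $\mathscr P$ is exhaustive. Choose $y,z\in Q\cap F$ in different successors of $P$. Every atom of $\mathscr P$ containing both contains $P$. So any $x\in(P\cap F)\setminus Q$ would form a reversal with them. □

PROPOSITION 1. *If $\Omega$ is a countable union of aligned Borel sets, then every class weakly learnable along $\mathscr P$ is weakly learnable along $\mathscr Q$.*

PROOF. Fix a forecast $p$ along $\mathscr P$ and an aligned Borel set $F$ whose cascades have length at most $m$. We construct a forecast $q_F$ along $\mathscr Q$ whose error tends to $0$ $\mu$-a.s. on $F$, whenever $p$ weakly merges to $\mu$. Lemma 5 then finishes the proof.

At each atom of $\mathscr P$ meeting $F$, transfer the weight that $p$ gives to successors missing $F$ to one successor meeting $F$. Call the result $p_F$.

If $Q$ misses $F$, define $q_F(\cdot|Q)$ arbitrarily. If exactly one successor of $Q$ meets $F$, give it probability $1$. If $Q$ splits $F$, take $P$ from Lemma 6. Call $P$, or a descendant of $P$, *undecided* if its trace meets at least two successors of $Q$. Walk down from $P$ according to $p_F$, and stop at the first atom that is not undecided. The trace of that atom lies in one successor of $Q$. Let $q_F(\cdot|Q)$ be the law of this successor.

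We claim that the walk meets at most $m$ undecided atoms that split $F$. Let $P^1\supset\dots\supset P^r$ be such atoms. Their traces decrease strictly. By Lemma 6, the nonempty trace of a successor of $Q$ is a single point or the trace of an atom of $\mathscr P$. If it meets $P^i$, it must lie inside $P^i$, since $P^i$ is undecided. So each $P^i\cap F$ is a union of traces of successors of $Q$.

Choose $x_{i-1}\in(P^i\setminus P^{i+1})\cap F$ for $1\le i<r$. Choose $x_{r-1},x_r\in P^r\cap F$ in different successors of $Q$. These points form a cascade of length $r$, which proves the claim. Since $\mathscr P$ is exhaustive, the claim also shows that the walk stops.

Now let $p$ weakly merge to $\mu$, with $\mu(F)>0$, and put $\nu=\mu(\cdot|F)$. By Lévy's zero-one law, $\mu(F|P_n)$ and $\mu(F|Q_n)$ tend to $1$ $\nu$-a.s. So the transition probabilities of $\mu$ and $\nu$ approach each other $\nu$-a.s., along both filtrations. At atoms of positive $\nu$-measure, $\|p_F-p\|\le\|p-\nu\|$. Hence the error $e'_t$ of $p_F$ under $\nu$ tends to $0$ $\nu$-a.s. Put $Y_T=\sup_{t\ge T}e'_t$.

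Suppose that $Q_n$ splits $F$, and let $\tau_n$ be the date of the corresponding $P$. The same walk, run with the transitions of $\nu$, produces $\nu(\cdot|Q_n)$, because $P\cap F=Q_n\cap F$. The two walks can part only at atoms that split $F$. Coupling them step by step gives
$$\|q_F(\cdot|Q_n)-\nu(\cdot|Q_n)\|\le m\,E_\nu[Y_{\tau_n}|Q_n].$$
At all other dates the left side is zero.

Along the splitting dates the traces decrease strictly, so $\tau_n$ increases strictly. For each $T$, the upper limit of the left side is therefore at most $m\lim_nE_\nu[Y_T|Q_n]=mY_T$, $\nu$-a.s. Letting $T\to\infty$ shows that the error of $q_F$ tends to $0$ under $\nu$. It then does so under $\mu$, a.s. on $F$. □

PROPOSITION 2. *If $\Omega$ is not a countable union of aligned Borel sets, then some class is weakly learnable along $\mathscr P$ but not along $\mathscr Q$.*

PROOF. Let $r\ge2$ be an integer. We first show that every set that is not aligned contains a finite set $G$, with a base point $x\in G$ and two distributions $\lambda^0,\lambda^1$ on $G$, such that:

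(a) an atom of $\mathscr P$ that misses $x$ contains at most one point of $G$;

(b) at each atom of $\mathscr P$ containing $x$, both distributions give conditional probability at least $1-1/r$ to the successor containing $x$;

(c) some atom of $\mathscr Q$ has probability at least $1/r$ under both, and their transition probabilities there are at distance at least $1/2$.

Given a reversal $x,y,z$, let both distributions put mass $1-1/r$ at $x$. Put the remaining mass at $y$ for $\lambda^0$ and at $z$ for $\lambda^1$. Properties (a) and (b) are immediate. For (c), use the last atom of $\mathscr Q$ containing $y$ and $z$, which does not contain $x$.

If there is no reversal, there is a cascade $x_0,\dots,x_{2r}$. Let $x=x_{2r}$. Let $\lambda^i$ put mass $1/2$ at $x$ and mass $1/(2r)$ at each $x_j$ with $j<2r$ and $j\equiv i$ modulo $2$. Along $\mathscr P$ the other points leave the atom of $x$ one at a time, which gives (a) and (b). For (c), use the atom of $\mathscr Q$ in the definition of the cascade.

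Apply Lemma 4 to the aligned Borel sets and build a tree of cells. In each cell $V$ of generation $k$, choose $G_V$, $\lambda_V^0$ and $\lambda_V^1$ as above, with $r=k+1$. Let $Q_V$ be the atom in (c). Take $t_{k+1}$ so large that both filtrations separate all points of these sets $G_V$ by that date. By induction, distinct cells of generation $k$ lie in distinct atoms of date $t_k$, in both filtrations. Since $Q_V$ splits $G_V$, its date belongs to $[t_k,t_{k+1})$.

Let $\theta$ assign $0$ or $1$ to every cell. Choose a branch at random, passing from $V$ to $V_y$ with probability $\lambda_V^{\theta(V)}(y)$. Let $\mu_\theta$ be the law of its limit. On a branch through $V$, at dates in $[t_k,t_{k+1})$, the transition probabilities of $\mu_\theta$ are those of $\lambda_V^{\theta(V)}$, in both filtrations.

Define a forecast along $\mathscr P$ as follows. An atom with date in $[t_k,t_{k+1})$ meets at most one $G_V$ of generation $k$. If it contains the base point, give probability $1$ to the successor containing that point. If it meets $G_V$ but misses the base point, do the same for its only point of $G_V$. Elsewhere the forecast is arbitrary. By (a) and (b), the error at these dates is at most $1/(k+1)$ under every $\mu_\theta$. So the class $\{\mu_\theta\}$ is weakly learnable along $\mathscr P$.

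Let $q$ be any forecast along $\mathscr Q$. By (c), we can choose each $\theta(V)$ so that $q(\cdot|Q_V)$ is at distance at least $1/4$ from $\lambda_V^{\theta(V)}(\cdot|Q_V)$. Given the branch up to a cell $V$ of generation $k$, the limit falls in $Q_V$ with probability at least $1/(k+1)$. By the conditional Borel–Cantelli lemma, this happens for infinitely many $k$, a.s. So $q$ does not weakly merge to $\mu_\theta$. □

Together, the two propositions give the characterization.

THEOREM 4. *Let $\mathscr P$ and $\mathscr Q$ be exhaustive. Every class weakly learnable along $\mathscr P$ is weakly learnable along $\mathscr Q$ if and only if $\Omega$ is a countable union of aligned Borel sets.*

In particular, the weakly learnable classes determine the order of disclosure, up to a countable decomposition.

COROLLARY 2. *Two exhaustive filtrations have the same weakly learnable classes if and only if $\Omega$ is a countable union of Borel sets on each of which the two have the same traces of at least two points.*

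PROOF. If the classes coincide, apply Theorem 4 in both directions and intersect the two covers. The resulting sets contain no reversal in either direction, and Lemma 6 applies.

Conversely, a set on which these traces coincide contains no reversal in either direction. Nor does it contain a cascade of length $2$ or more, since three points of such a cascade form a reversal with the roles of the filtrations exchanged. So the set is aligned in both directions. □

COROLLARY 3. *In the setting of Corollary 1, let $\sigma$ be a permutation. Weak learnability of every class passes from $\mathscr P$ to $\mathscr Q$ if and only if $\sigma$ moves only finitely many coordinates.*

PROOF. If finitely many coordinates are moved, the filtrations agree from some date on.

Conversely, being a reversal is an open condition in the product topology, so the closure of an aligned set contains no reversal. By Theorem 4 and Baire's theorem, some cylinder contains no reversal. If $\sigma$ moves infinitely many coordinates, there are coordinates $i<j$, beyond those fixed by the cylinder, such that $\mathscr Q$ discloses $j$ before $i$. Take $y$ in the cylinder. Obtain $z$ from $y$ by changing coordinate $i$, and $x$ from $y$ by changing coordinate $j$. Then $x,y,z$ form a reversal, a contradiction. □
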